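# To Mix or to Exponentiate: How Wide Must a Softmax Be to Predict Tokens from $k$ Latent States?

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable models predict a token by mixing $k$ distributions, while neural language models use a softmax of width $d$. How large $d$ must be to imitate an arbitrary mixture has been unknown: rounding the posterior gives a width exponential in $k$, and rank arguments rule out only exact agreement. We show that the answer changes abruptly at cross-entropy. For every Rényi order above 1 and small fixed error, width $\exp(\tilde\Theta(k^{1/4}))$ is necessary and sufficient. For every order below 1, and for total variation, width $\exp(O(\log^3(k/\epsilon)))$ achieves error $\epsilon$. At order 1, no width polynomial in $k$ and $1/\epsilon$ suffices. Our constructions extend the Bayes decomposition of Liu et al. (2025) from nearly invertible latent models to all latent models. We also determine the exponent in the approximate rank of smoothed PMI matrices of topic models, and show that hidden Markov models can require superpolynomial logit rank.

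## 1 Introduction

Language models use two kinds of low-rank structure. In topic models and hidden Markov models (HMMs), the next-token *probabilities* form a low-rank matrix. In a neural model with a softmax output, their *logarithms* do. If text comes from a small latent space and is learned by a softmax, the first structure has to be converted into the second.

The cost of this conversion is left open by several lines of work. Arora et al. (2016) observe that topic models had not been linked to low-rank pointwise mutual information (PMI), and adopt log-linear emissions instead. Yang et al. (2018) introduce mixtures to escape the softmax bottleneck, but argue through exact rank. Zhao et al. (2026) compare the two output layers empirically and find the mixture more restrictive. Golowich et al. (2025a,b) propose low logit rank as an alternative to HMMs. We know of no earlier subexponential upper bound on the cost, and no lower bound superpolynomial in $k$ and $1/\epsilon$. Appendix A discusses further work.

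*We ask how wide a softmax must be to approximate every source with $k$ latent states, with no assumption on the source.*

Our starting point is the idea of Liu et al. (2025). They use Bayes' rule to split the logarithm of a mixture into a bilinear term and a remainder, which they control when the observations nearly determine the latent state. We attach random clocks to the states, so that the observations and the clocks determine one state exactly. The width is then the cost of detecting the first clock with a polynomial.

| Error measure | Sufficient width | Necessary width |
|---|---|---|
| Rényi order $<1$, total variation | $\exp(O(\log^3(k/\epsilon)))$ | not determined |
| Order 1 (excess cross-entropy) | $\exp(\tilde O((k/\epsilon)^{1/4}))$ | $k^{\Omega(\log(1/\epsilon))}$ |
| Order $>1$, small fixed $\epsilon$ | $\exp(\tilde O(k^{1/4}))$ | $\exp(\Omega(k^{1/4}))$ |

**Contributions.** Sec. 2 makes the question quantitative. Sec. 3 gives the upper and lower bounds. Sec. 4 derives the transition at order 1 and explains why the remaining gap there is hard to close from above. Sec. 5 applies the bounds to mixtures of softmaxes, PMI matrices and HMMs. Proofs are in Appendices C–E.

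## 2 Setup: Latent Sources and Softmax Models

Let $\mathcal X$ and $\mathcal Y$ be finite sets of contexts and tokens. A *$k$-state source* is a strictly positive conditional distribution
$$p(y|x)=\sum_{c=1}^k p(c|x)\,p(y|c).$$
A *softmax of width $d$* is $q(y|x)\propto\exp(f(x)^\top g(y))$, where $f$ and $g$ are arbitrary maps into $\mathbb R^d$.

**Measuring Error.** We use the Rényi divergences
$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_y p(y)^\alpha q(y)^{1-\alpha},$$
which are nondecreasing in $\alpha$. The limit $D_1$ is the Kullback–Leibler divergence, and $D_\infty=\max_y\log(p(y)/q(y))$. Logarithms are natural unless marked, and tildes on $O$ and $\Theta$ hide powers of $\log(k/\epsilon)$.

**Definition 2.1.** $W_\alpha(k,\epsilon)$ is the least $d$ such that every $k$-state source has a softmax of width $d$ with $D_\alpha(p(\cdot|x)\|q(\cdot|x))\le\epsilon$ for all $x$.

*Remark 2.2.* The width may not depend on $|\mathcal X|$ or $|\mathcal Y|$. In particular, $y$ may be a whole continuation.

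## 3 Theory: The Width of a Latent Source

For any state $c$ of positive posterior probability, Bayes' rule gives
$$\log p(y|x)=\log p(c|x)+\log p(y|c)-\log p(c|x,y).\tag{1}$$
Liu et al. average (1) over $c\sim p(c|y)$. The first two terms become bilinear in features of $x$ and $y$, and the third is their remainder. We choose $c$ differently.

**Notation.** Put $w(y)=\sum_c p(y|c)$, $a_c=p(c|x)$, $b_c=p(y|c)/w(y)$ and $S=\sum_c a_cb_c$. Then $a$ and $b$ are probability vectors, $p(y|x)=w(y)S$, and $\sum_y w(y)=k$.

**Restoring Invertibility.** Let $\xi_1,\dots,\xi_k$ be independent standard exponentials, shared by all pairs $(x,y)$. State $c$ *rings* at time $\xi_c/(a_cb_c)$. Given the clocks, the first state $c^*$ to ring is a function of $(x,y)$. Its time $\tau$ is exponential with rate $S$, so $\mathbb E[-\log\tau]=\log S+\gamma$, where $\gamma$ is Euler's constant. Hence
$$\log p(y|x)=\mathbb E\big[\log p(c^*|x)+\log p(y|c^*)-\log\xi_{c^*}\big]-\gamma.\tag{2}$$
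This is (1) with the posterior remainder replaced by a clock value.

**Counting the Rings.** Let $N_t$ be the number of states that have rung by time $t$. Since $\tau>t$ exactly when $N_t=0$, evaluating (2) reduces to testing whether $N_t=0$. We have
$$\Pr[N_t=0]=e^{-tS},\qquad \mathbb EN_t\le\sum_c\min(1,ta_cb_c)\le\sum_c\sqrt{ta_cb_c}\le\sqrt t.\tag{3}$$
Two different polynomial tests give the two parts of our first theorem.

**Theorem 3.1 (Upper bounds).** *Let $k\ge2$ and $0<\epsilon\le1/2$. Every $k$-state source has*

*(a) a softmax of width $\exp(O(\log^3(k/\epsilon)))$ with $q(y|x)\le e^{\epsilon}p(y|x)$ for all $x,y$;*

*(b) a softmax of width $\exp(O((k/\epsilon)^{1/4}\log^3(k/\epsilon)))$ with $q(y|x)\ge e^{-\epsilon}p(y|x)$ for all $x,y$.*

**The Agreement Source.** For integers $m\ge2$ and $\lambda\ge1$, let $n=\lambda m$ and $\mathcal X=\mathcal Y=\mathbb Z_m^n$. The states are the $\lambda m^2$ pairs $(i,v)\in[n]\times\mathbb Z_m$, with
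$$p((i,v)|x)=\frac{1[x_i=v]}n,\qquad p(y|(i,v))=\frac{1+\lambda m\,1[y_i=v]}{(1+\lambda)m^n}.$$
If $A(x,y)$ counts the coordinates where $x$ and $y$ agree, then
$$p(y|x)=m^{-n}K(x,y),\qquad K=\frac{1+A}{1+\lambda}.$$
Adding unused states makes this a $k$-state source for any $k\ge\lambda m^2$. It is hard even on average over a uniform context.

**Theorem 3.2 (Lower bounds).** *There are absolute constants $c_0,\epsilon_0>0$ such that the following hold for all large $k$.*

*(a) There is a $k$-state source for which, for each $\alpha\in(1,2]$, every softmax of width $d$ with $\mathbb E_xD_\alpha\le\epsilon_0$ satisfies*
$$d+1\ge c_0(\alpha-1)^2\exp\big(c_0\sqrt{\alpha-1}\;k^{1/4}\big).$$

*(b) For each $\epsilon\in[2^{-\sqrt k},2^{-20}]$, there is a $k$-state source for which $\mathbb E_xD_1\le\epsilon$ requires $d\ge k^{c_0\log(1/\epsilon)}$.*

*Remark 3.3.* The lower bounds place no restriction on the norm, precision or computability of the embeddings.

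## 4 Theory → Insights: A Transition at Cross-Entropy

**Corollary 4.1 (Transition).** *Fix $\alpha$ and $0<\epsilon\le\epsilon_0$. Then*
$$\log W_\alpha(k,\epsilon)=\begin{cases}O(\log^3k),&0<\alpha<1,\\ \tilde\Theta(k^{1/4}),&1<\alpha\le\infty.\end{cases}$$
*Moreover, $W_1(k,1/k)\ge k^{\Omega(\log k)}$.*

**Understanding the Two Regimes.** A softmax of quasi-polynomial width can avoid noticeably overestimating any token. This also gives total variation and reverse Kullback–Leibler error at most $\epsilon$. It does so by assigning almost no probability to a small set of legitimate tokens. Orders above 1 penalize such omissions heavily, and avoiding them is what requires the larger width.

**Understanding the Exponent.** Tokens with $S<\epsilon/k$ have total mass at most $\epsilon$, so the clocks need to run only until about $k/\epsilon$. By (3), at most about $\sqrt{k/\epsilon}$ states ring by then. Testing whether a count of this size is zero takes a polynomial of degree about $(k/\epsilon)^{1/4}$.

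**Understanding the Gap at Order 1.** An Arthur–Merlin protocol of cost $s$ is a random union of at most $2^s$ rectangles that classifies each input correctly with probability at least $2/3$. Proving strong lower bounds on this cost for explicit functions is a long-standing problem (Göös et al., 2018). A quasi-polynomial upper bound for cross-entropy would give one.

**Proposition 4.2.** *Suppose $\log W_1(k,\epsilon)=O(\log^\nu(k/\epsilon))$ for a constant $\nu$. Then inner product modulo 2 on $n$ bits has Arthur–Merlin cost $\Omega(n^{1/\nu})$.*

## 5 Theory → Practice: Output Layers, PMI and HMMs

**Mixtures of Softmaxes.** Each component of the agreement source is a softmax with the shared embedding $g(y)=(\log p(y|c))_c$. The source is therefore a mixture of $k$ softmaxes of width $k$, as in Yang et al. (2018). Theorem 3.2 shows that the advantage of such mixtures survives approximation. In particular, a logit-space output layer does not subsume a probability-space layer at polynomial cost in $k$ and $1/\epsilon$.

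**PMI of Topic Models.** Let $p(x,y)=\frac1k\sum_cp(x|c)p(y|c)$ have positive marginals. Its smoothed PMI matrix has entries $\log\big(1+\frac{p(x,y)}{p(x)p(y)}\big)$.

**Corollary 5.1.** *Fix $0<\epsilon\le\epsilon_0/2$. Every such matrix is entrywise within $\epsilon$ of a matrix of rank $\exp(\tilde O(k^{1/4}))$. For square $k$, some such matrix requires rank $\exp(\Omega(k^{1/4}))$.*

**Logit Rank of HMMs.** At any cut of a $k$-state HMM with full support, the future given the history is a $k$-state source. Theorem 3.1(a) thus gives a log-bilinear approximation whose width does not depend on the sequence length.

Golowich et al. (2025a,b) also define a token-by-token notion. Their *logit matrix* has rows indexed by histories, and columns indexed by a future together with a next token. Its entries are the mean-centered next-token logits. The *logit rank* is the largest rank of such a matrix. The *$\epsilon$-approximate logit rank* allows mean absolute error $\epsilon$ at each cut and each future length. In this average, history and future are drawn independently from their marginals, except that the last history token and the predicted token are uniform.

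**Corollary 5.2.** *There is a constant $C$ such that, for infinitely many $k$, some $k$-state HMM $p$ on binary strings of length at most $k^C$ has both properties below.*

*(a) Every language model $q$ with $D_1(p\|q)\le1$ on whole strings has logit rank $k^{\Omega(\log k)}$.*

*(b) The $k^{-C}$-approximate logit rank of $p$ is $k^{\Omega(\log k)}$.*

## 6 Conclusion

Random clocks let the Bayes decomposition work without an invertibility assumption. Every $k$-state source then has a softmax approximation of subexponential width. The exponent $1/4$ is optimal at every order above 1, quasi-polynomial width suffices below 1, and width polynomial in $k$ and $1/\epsilon$ fails at 1. The exact growth at orders $\alpha\le1$ remains open.

# Appendix

## A Related Work

**The Softmax Bottleneck.** Liu et al. (2025) assume that a softmax fits the source and describe its representation. We ask what width makes a fit possible. Ganea et al. (2019) bound the logit error by the singular values of a given log-probability matrix, without relating these to a number of latent states. Zucchet et al. (2026) treat uniform distributions on small supports through neighborly polytopes.

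**Tools for the Upper Bounds.** Identity (2) is the Gumbel-max formula for a log-partition function (see Hazan and Jaakkola, 2012). The product polynomial in Appendix C.2 adapts isolation (Valiant and Vazirani, 1986) and the probabilistic polynomials for OR of Beigel et al. (1991). Braverman (2010) also makes the errors of such polynomials one-sided. The reduction to few seeds follows Newman (1991). The Chebyshev test is that of Linial and Nisan (1990).

**Tools for the Lower Bounds.** Passing from small trace norm to a univariate polynomial is Razborov's (2003) method. Lemma D.4 uses a dual polynomial in the manner of Sherstov (2011). Bottesch et al. (2015) obtained the exponent $1/4$ for the quantum communication cost of set disjointness under product distributions, which is the closest technical precedent. That result concerns a Boolean function, bounded acceptance probabilities and average error. Here the weights are arbitrary, the logits are unbounded, and the upper bounds hold at every entry.

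## B Limitations

We do not determine $W_\alpha$ for $\alpha\le1$. In particular, we do not decide whether width polynomial in $k$ suffices there at fixed $\epsilon$. The results concern worst-case expressivity, with large constants, and we report no experiments. The hard sources have large vocabularies, as any superpolynomial lower bound on width requires. Corollary 5.2 uses a binary alphabet instead.

## C Proof of Theorem 3.1

### C.1 Common preparation

Fix $\eta\in(0,1/20]$ and put $\sigma=\eta/k$. Let
$$\Gamma=\{0\}\cup\{e^{-j\eta}:j\in\mathbb Z_{\ge0},\ e^{-j\eta}\ge\sigma\},\qquad G=|\Gamma|\le2+\eta^{-1}\log(1/\sigma).$$
Round the coordinates of $a$ and $b$ down to $\Gamma$, obtaining $\tilde a$ and $\tilde b$, and put $\tilde S=\sum_c\tilde a_c\tilde b_c$. Each coordinate satisfies $\tilde u\le u\le e^\eta(\tilde u+\sigma)$. Applying this first to $a$ and then to $b$ gives
$$\tilde S\le S\le e^{2\eta}(\tilde S+2\sigma),\qquad 1-4\eta\le\sum_yw(y)\tilde S\le1.\tag{4}$$
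From now on the clocks run at rates $\tilde a_c\tilde b_c$, and (3) holds with $\tilde S$ in place of $S$.

Let $V_\Delta$ be the space of polynomials of degree at most $\Delta$ in the $kG$ indicators $1[\tilde a_c=u]$, $u\in\Gamma$. Its dimension is at most $(kG+1)^\Delta=\exp(O(\Delta\log(k/\eta)))$. If $L(\cdot,y)\in V_\Delta$ for every $y$, then $q\propto w(y)e^{L}$ is a softmax of at most this width, because $V_\Delta$ contains the constants. For fixed $y$ and fixed clocks,
$$N_t=\sum_c\sum_{u\in\Gamma}1[\tilde a_c=u]\,1[\xi_c\le tu\tilde b_c]\in V_1.$$

Set
$$J=\lceil\log(k\eta^{-2}\log(1/\eta))\rceil,\quad T=\eta e^J,\quad C_\eta=-\gamma-\log\eta,\quad I(u)=\int_\eta^Te^{-tu}\frac{dt}t.$$
The next lemma is (2) with time truncated to $[\eta,T]$.

**Lemma C.1.** *For $u\in[\sigma,2]$, $|C_\eta-I(u)-\log u|\le2\eta$.*

*Proof.* We have $I(u)=E_1(\eta u)-E_1(Tu)$, where
$$E_1(z)=\int_z^\infty \frac{e^{-t}}t\,dt=-\gamma-\log z+\int_0^z\frac{1-e^{-t}}t\,dt.$$
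At $z=\eta u$ the last integral lies in $[0,2\eta]$. Since $Tu\ge\log(1/\eta)\ge1$, we also have $0\le E_1(Tu)\le e^{-Tu}\le\eta$. ∎

### C.2 Part (a)

**One race.** A *race* consists of the clocks and an independent uniform $U\in[0,1]$. Put $t_j=\eta e^{j+U}$ for $0\le j<J$, and
$$Z=\sum_j1[N_{t_j}=0]\in[0,J].$$
Substituting $t=\eta e^{j+U}$ gives $\mathbb EZ=I(\tilde S)$.

For an even integer $r\ge2$, define
$$B(z)=\prod_{i=1}^r(1-z/i),\qquad Q_j=\prod_{i=0}^jB(N_{t_i})\in V_{rJ}.$$
The polynomial $B$ equals 1 at 0, vanishes on $1,\dots,r$, and is positive beyond $r$. Since $N_t$ is nondecreasing,
$$Q_j\ge1[N_{t_j}=0].\tag{5}$$
Equality holds for all $j$ unless the first nonzero $N_{t_j}$ exceeds $r$. In that case we call the race *crowded* for $(\tilde a,\tilde b)$.

We claim that
$$\Pr[\text{crowded}]\le3(4/5)^r.\tag{6}$$
We may assume $\tilde S>0$. The first $t_j\ge\tau$, if there is one, is at most $e\tau+e\eta\le3\tau+1$. Let $N'$ count the states other than $c^*$ that ring by time $3\tau+1$. Crowding implies $N'\ge r$. Given $\tau$ and $c^*$, memorylessness shows that these states ring by then independently, with probabilities at most $\tilde a_c\tilde b_c(2\tau+1)$. Hence
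$$\mathbb E(5/4)^{N'}\le\mathbb Ee^{\tilde S(2\tau+1)/4}\le2e^{1/4}<3,$$
and Markov's inequality gives (6).

**The logits.** A *seed* is a list of $R=\lceil J^2\eta^{-2}(k\log G+2)\rceil$ independent races. Take the least even $r$ with $3R(4/5)^r\le\eta$, so that $r=O(\log(k/\eta))$. Put $j_*=\lfloor\log(1/(\sigma\eta))\rfloor-1$. Then $0\le j_*<J$ and
$$e^{-2}/\sigma\le t_{j_*}\le1/\sigma.$$
Choose $\Lambda\ge0$ with $C_\eta-\Lambda\le\log\min_{x,y}S$. This is possible because the source is positive and finite. With superscripts indexing the races, define
$$L=C_\eta-\frac1R\sum_{i=1}^R\sum_{j<J}Q_j^{(i)}-\Lambda\sum_{i=1}^RQ_{j_*}^{(i)}.$$
Then $L(\cdot,y)\in V_{rJ}$.

**No logit is too large.** Call a seed *accurate* if, for all $\tilde a,\tilde b\in\Gamma^k$ with coordinate sums at most 1:

1. $|R^{-1}\sum_iZ^{(i)}-I(\tilde S)|\le\eta$;
2. if $\tilde S<\sigma$, some race has $N_{t_{j_*}}=0$.

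For one pair, Hoeffding's inequality bounds the failure probability of condition 1 by $2e^{-4}G^{-2k}$. Condition 2 fails with probability at most $(1-1/e)^R\le e^{-4}G^{-2k}$. A seed is therefore accurate with probability at least $3/4$.

For an accurate seed,
$$L\le\log S+3\eta\quad\text{for all }x,y.\tag{7}$$
If $\tilde S\ge\sigma$, this follows from (5), condition 1 and Lemma C.1. Otherwise (5) and condition 2 give $L\le C_\eta-\Lambda$.

**Little mass is lost.** Fix $\tilde a$ and put $\sigma'=e^2\sigma\log(R/\eta)$. Call $y$ *lost* if $\tilde S<\sigma'$, or some race is crowded, or some race has $N_{t_{j_*}}=0$. When $\tilde S\ge\sigma'$, each of the last two events has probability at most $\eta$. Thus
$$\mathbb E\sum_{y\text{ lost}}w(y)\tilde S\le k\sigma'+2\eta=:\mu=O(\eta\log(k/\eta)).$$
Call a seed *good for $\tilde a$* if it is accurate and this sum is at most $4\mu$. By Markov's inequality, this has probability at least $1/2$.

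With a good seed, every token that is not lost satisfies
$$L=C_\eta-R^{-1}\sum_iZ^{(i)}\ge\log\tilde S-3\eta.$$
By (4), $\sum_yw(y)e^L\ge e^{-3\eta}(1-4\eta-4\mu)$. Take $\eta=c_1\epsilon^2/k$ for a small absolute constant $c_1$. Then $\eta\log(k/\eta)\le\sqrt{k\eta}=\sqrt{c_1}\,\epsilon$, and (7) gives
$$\frac{q(y|x)}{p(y|x)}\le\frac{e^{6\eta}}{1-4\eta-4\mu}\le e^\epsilon.$$

**All contexts at once.** There are at most $G^k$ vectors $\tilde a$. By a union bound, some list of $\lfloor k\log_2G\rfloor+1$ seeds contains a good seed for each one that occurs. Concatenate the token embeddings of these seeds. Each context uses the block of a good seed and is zero on the other blocks. The width is at most
$$(k\log_2G+1)(kG+1)^{rJ}=\exp(O(\log^3(k/\epsilon))).\qquad∎$$

### C.3 Part (b)

Put $\ell=\lceil\log(4J/\eta)\rceil$, $r=\lceil3T^{1/4}\rceil+3\ell$, $M=r^2$ and $\Delta=r\ell$. With $\mathsf T_\Delta$ the Chebyshev polynomial, let
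$$P(z)=\mathsf T_\Delta\Big(\frac{M+1-2z}{M-1}\Big)\Big/\mathsf T_\Delta\Big(\frac{M+1}{M-1}\Big).$$
Then $P(0)=1$. The denominator is at least $\frac12\big(\frac{r+1}{r-1}\big)^\Delta\ge\frac12e^{2\ell}$. The numerator has absolute value at most 1 on $[1,M]$. For $z>M$, the bound $|\mathsf T_\Delta(u)|\le(2|u|)^\Delta$ for $|u|\ge1$ shows that its absolute value is at most
$$(8z/M)^\Delta\le e^{3z\Delta/M}\le e^z.$$

For $t\le T$, the count $N_t$ is a sum of independent indicators. By (3), its mean is at most $\sqrt T\le M/9$. Hence
$$\mathbb E\big[e^{N_t}1[N_t>M]\big]\le e^{-M}\,\mathbb Ee^{2N_t}\le e^{-M+(e^2-1)M/9}\le1.$$
It follows that $|\mathbb EP(N_t)-e^{-t\tilde S}|\le4e^{-2\ell}\le\eta/J$.

For $s\in[\sigma,1]$, define
$$L_s=C_\eta-\int_\eta^Te^{-ts}\,\mathbb EP(N_t)\,\frac{dt}t.$$
Each $P(N_t)$ lies in the finite-dimensional space $V_\Delta$, so $L_s(\cdot,y)$ does too. Since $\int_\eta^Tdt/t=J$, Lemma C.1 gives
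$$|L_s-\log(\tilde S+s)|\le3\eta\quad\text{for all }x,y.\tag{8}$$

Take $s=2\sigma$ and $q\propto w(y)e^{L_s}$. By (4) and (8), each numerator is at least $e^{-5\eta}p(y|x)$, and the normalizer is at most $e^{3\eta}(1+2\eta)\le e^{5\eta}$. Setting $\eta=\epsilon/10$ gives $q\ge e^{-\epsilon}p$. Finally, $\Delta=O((k/\epsilon)^{1/4}\log^2(k/\epsilon))$, which gives the stated width. ∎

## D Proof of Theorem 3.2

Expectations and norms below use independent uniform $x$ and $y$. Put $\pi_t=\Pr[A=t]$. For a softmax of width $d$, the matrix $L=\log(m^nq(y|x))$ is a matrix of rank at most $d$ plus a function of $x$. Its rank is therefore at most $d+1$, even after adding a constant.

### D.1 Two lemmas

**Lemma D.1.** *Let $h(u)=u+e^{-u}-1$. If $\mathbb Eh(u)\le\delta\le1/3$, then $\mathbb E|u|\le2\sqrt{3\delta}$.*

*In particular, let $K$ and $e^L$ be the densities of $p(\cdot|x)$ and $q(\cdot|x)$ relative to the uniform distribution. If $K\ge K_0$ and $\mathbb E_xD_1\le\epsilon\le K_0/3$, then $\mathbb E|L-\log K|\le2\sqrt{3\epsilon/K_0}$.*

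*Proof.* We have $h(u)\ge\min(u^2,|u|)/3$, by Taylor's formula for $u\le1$ and by convexity for $u\ge1$. Splitting at $|u|=1$ gives $\mathbb E|u|\le\sqrt{3\delta}+3\delta$. For the second claim, both densities have mean 1, so $\mathbb E_xD_1=\mathbb E[K\,h(\log K-L)]$. ∎

For a character $\chi$ of $\mathbb Z_m^n$, let $|\chi|$ be its number of nontrivial coordinates.

**Lemma D.2.** *The quantity $\kappa_j(t)=\mathbb E[\chi(x-y)\mid A=t]$ depends on $\chi$ only through $j=|\chi|$. It is a real polynomial in $t$ of degree at most $j$. For $t=0,\dots,n$,*
$$|\kappa_j(t)|\le\Big(\frac tn+\frac1{m-1}\Big)^j.$$

*Proof.* Let $e_i=1[x_i=y_i]$. Given $e$, the nonzero coordinates of $x-y$ are independent and uniform on the nonzero residues. The conditional mean of $\chi(x-y)$ is therefore
$$\prod_{i\in\operatorname{supp}\chi}\Big(e_i-\frac{1-e_i}{m-1}\Big).$$
Given $A=t$, a product of $s$ distinct $e_i$ has mean $\binom ts/\binom ns\le(t/n)^s$. Expanding gives the polynomial. Bounding the absolute value of each factor by $e_i+1/(m-1)$ gives the inequality. ∎

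### D.2 Part (a)

We use the following inequality of Ehlich–Zeller and Rivlin–Cheney, as stated by Nisan and Szegedy (1994). If a real polynomial lies in $[b_1,b_2]$ at the integers $0,\dots,N$, and its derivative has absolute value at least $\delta$ somewhere in $[0,N]$, then its degree is at least $\sqrt{\delta N/(\delta+b_2-b_1)}$.

Take the agreement source with $\lambda=1$ and $n=m=\lfloor\sqrt k\rfloor$. Put $\beta=\alpha-1$ and $\epsilon_0=10^{-12}$.

**The logits have an exponential moment.** The uniform distribution has $D_\alpha\le D_2=\log\mathbb E_yK^2\le\log(5/4)$. So setting $f(x)=0$ wherever $D_\alpha>1$ lowers the error, and we may assume $D_\alpha\le1$ for every $x$. This gives $\mathbb E_y[K^\alpha e^{-\beta L}]\le e$. Since $K^\alpha\ge1/4$ and $\mathbb Ee^{\beta L}\le(\mathbb Ee^L)^\beta=1$,
$$\mathbb Ee^{\beta|L|}\le1+4e\le12,\qquad \mathbb EL^2\le24/\beta^2.$$

Let $\phi(t)=\mathbb E[L\mid A=t]$. With $0^0=1$, we have
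$$\pi_t=\binom mtm^{-t}(1-1/m)^{m-t}\ge t^{-t}/4.$$
Jensen's inequality gives $e^{\beta|\phi(t)|}\le48\,t^t$, so
$$|\phi(t)|\le(4+t^2)/\beta.\tag{9}$$
Also $D_1\le D_\alpha$, and $\pi_t\ge1/108$ for $t\le3$. Lemma D.1 therefore gives
$$\Big|\phi(t)-\log\frac{1+t}2\Big|\le216\sqrt{6\epsilon_0}\le10^{-3}\qquad(t=0,1,2,3).\tag{10}$$

**Low rank gives low degree.** Let $\hat L(\chi)=\mathbb E[L(x,y)\overline{\chi(x-y)}]$. These are the Fourier coefficients of $z\mapsto\mathbb E[L\mid x-y=z]$, so
$$\phi(t)=\sum_\chi\hat L(\chi)\,\kappa_{|\chi|}(t).$$
They are also the diagonal entries of the operator $v\mapsto\mathbb E_y[L(\cdot,y)v(y)]$ in the orthonormal basis of characters. The sum of their absolute values is at most its trace norm, so
$$\sum_\chi|\hat L(\chi)|\le\sqrt{(d+1)\,\mathbb EL^2}\le5\sqrt{d+1}/\beta.$$

Put $\Delta=\lceil\log_2(5000\sqrt{d+1}/\beta)\rceil$, and let $P(t)$ be the real part of $\sum_{|\chi|\le\Delta}\hat L(\chi)\kappa_{|\chi|}(t)$. It has degree at most $\Delta$. For $m\ge5$ and integers $0\le t\le m/4$, Lemma D.2 gives $|\kappa_j(t)|\le2^{-j}$. Hence
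$$|P(t)-\phi(t)|\le10^{-3}\qquad(t=0,\dots,\lfloor m/4\rfloor).\tag{11}$$

**The degree is large.** We remove the growth allowed by (9) by passing to the polynomial
$$Q(t)=\frac{P(t)-P(0)-t(P(1)-P(0))}{t(t-1)}.$$
By (9)–(11), $|Q(t)|\le7/\beta$ at the integers $2\le t\le m/4$.

If $P(t)$ equalled $\log\frac{1+t}2$ at $t=0,1,2,3$, we would have
$$Q(3)-Q(2)=-\tfrac16\log2-\tfrac12\log\tfrac34>0.028.$$
The errors in (10) and (11) change this difference by at most $0.006$. So $Q'\ge0.02$ somewhere in $[2,3]$. The cited inequality, applied to $Q(t+2)$, gives $\Delta=\Omega(\sqrt{\beta m})$. Since $2^\Delta\le10^4\sqrt{d+1}/\beta$, the claim follows. ∎

### D.3 Part (b)

Cross-entropy controls only the first moment of the logits. We therefore need a rank bound for approximation in $L^1$.

**Lemma D.3.** *Suppose $|\Psi|\le1$ and $|\mathbb E[\Psi(x,y)u(x)v(y)]|\le\rho\|u\|_2\|v\|_2$ for all $u,v$. Suppose also that $\mathbb EF^2\le1$ and $|\mathbb E[\Psi F]|\ge\delta>0$. If $\mathbb E|L-F|\le\delta/4$, then*
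$$\operatorname{rank}L\ge\big(\delta^3/(128\rho)\big)^{2/3}.$$

*Proof.* Let $r=\operatorname{rank}L$, and note that $\mathbb E|L|\le2$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Applied to the row space in $L^1$, it gives
$$L=\sum_{i=1}^ru_i(x)v_i(y),\qquad\|v_i\|_1=1,\qquad|u_i(x)|\le\|L(x,\cdot)\|_1.$$

Put $\theta=\delta^2/32$, and let
$$X_0=\{x:\|L(x,\cdot)\|_1\le2/\theta\},\qquad Y_0=\Big\{y:\sum_i|v_i(y)|\le r/\theta\Big\}.$$
By Markov's inequality, the complement of $X_0\times Y_0$ has measure at most $2\theta$. By Cauchy–Schwarz, it contributes at most $\delta/4$ to $\mathbb E|F|$. Hence $|\mathbb E[\Psi L\,1_{X_0\times Y_0}]|\ge\delta/2$.

On the other hand, $\|u_i1_{X_0}\|_2^2\le4/\theta$ and $\|v_i1_{Y_0}\|_2^2\le r/\theta$. Therefore $\delta/2\le2\rho\,r^{3/2}/\theta$. ∎

**Lemma D.4.** *There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and $\lambda\ge1$,*
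$$\mathbb E|L-\log(1+A)|\le16^{-\lambda}/4\quad\Longrightarrow\quad\operatorname{rank}L\ge m^{\lambda/4}.$$

*Proof.* Let $\psi(t)=(-1)^t\binom\lambda t$ and $\Psi=4^{-\lambda}\psi(A)/\pi_A$. For $t\le\lambda$,
$$\pi_t=\binom{\lambda m}tm^{-t}(1-1/m)^{\lambda m-t}\ge\binom\lambda t4^{-\lambda},$$
so $|\Psi|\le1$.

The kernel $\Psi$ depends only on $x-y$. Its eigenvalue at $\chi$ is $4^{-\lambda}\sum_t\psi(t)\kappa_{|\chi|}(t)$. This vanishes for $|\chi|<\lambda$, since $\psi$ annihilates polynomials of degree below $\lambda$. Every other eigenvalue has multiplicity at least $(m-1)^\lambda$, and the squared eigenvalues sum to $\mathbb E\Psi^2\le1$. So we may take $\rho=(m-1)^{-\lambda/2}$.

Using $\log(1+t)=\int_0^\infty(e^{-s}-e^{-(1+t)s})\,ds/s$ and $s\le e^s-1$,
$$\Big|\sum_t\psi(t)\log(1+t)\Big|=\int_0^\infty e^{-s}(1-e^{-s})^\lambda\frac{ds}s\ge\int_0^1u(1-u)^{\lambda-1}du=\frac1{\lambda(\lambda+1)}.$$
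Let $F=\log(1+A)/\sqrt\lambda$. Then $\mathbb EF^2\le\mathbb EA/\lambda=1$. Since $\lambda^{3/2}(\lambda+1)\le4^\lambda$, we have $|\mathbb E[\Psi F]|\ge16^{-\lambda}$. Lemma D.3, applied to $L/\sqrt\lambda$, gives
$$\operatorname{rank}L\ge\big(2^{-19}\sqrt{m-1}\big)^{2\lambda/3}.$$
This is at least $m^{\lambda/4}$ once $m$ exceeds an absolute constant. ∎

To prove part (b), take $\lambda=\lfloor\log_2(1/\epsilon)/20\rfloor\ge1$ and $m=\lfloor\sqrt{k/\lambda}\rfloor\ge k^{1/4}$. Lemma D.1 gives
$$\mathbb E|L-\log K|\le2\sqrt{3(1+\lambda)}\,2^{-10\lambda}\le16^{-\lambda}/4.$$
Lemma D.4, applied to $L+\log(1+\lambda)$, gives $d+1\ge k^{\lambda/16}$. ∎

## E Proofs for Sections 4 and 5

**Proof of Corollary 4.1.** If $q\le e^{\epsilon'}p$ and $0<\alpha<1$, then $\sum_yq(p/q)^\alpha\ge e^{-\alpha\epsilon'}$, so $D_\alpha\le\alpha\epsilon'/(1-\alpha)$. Apply Theorem 3.1(a) with $\epsilon'=(1-\alpha)\epsilon$.

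For $\alpha>1$, Theorem 3.1(b) bounds $D_\infty\ge D_\alpha$, and Theorem 3.2(a) applies at order $\min(\alpha,2)$. The last claim is Theorem 3.2(b) with $\epsilon=1/k$. ∎

**Proof of Proposition 4.2.** Let $\Psi=(-1)^{\langle x,y\rangle}$, for which $\rho=2^{-n/2}$ and $\mathbb E\Psi\ge0$. By averaging, a protocol of cost $s$ contains one union of rectangles that is correct on at least $2/3$ of the inputs. Let $N(x,y)$ count its rectangles containing $(x,y)$. Then $\mathbb E[\Psi\,1[N=0]]\ge1/6$.

The function $F=\log\frac{0.02+N}{0.01+N}$ equals $\log2$ where $N=0$ and lies in $[0,0.01]$ elsewhere. Hence $\mathbb E[\Psi F]\ge0.1$.

For $\theta\in\{0.01,0.02\}$, the distribution $p(y|x)\propto\theta+N(x,y)$ is a source with $k=2^s+1$ states. Its components are uniform on $\mathcal Y$ and on the column sets of the rectangles, and its density is at least $0.01/k$.

Let $d=W_1(k,10^{-8}/k)$. Apply Lemma D.1 to both sources and subtract. After adding a function of $x$, we obtain a matrix of rank at most $2d+1$ within $0.01$ of $F$ in $L^1$. Lemma D.3 gives $d=\Omega(2^{n/3})$. The hypothesis gives $\log d=O((s+1)^\nu)$, and the claim follows. ∎

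**Proof of Corollary 5.1.** Here $p(y)=w(y)/k$, so the matrix is $\log k+\log(S+1/k)$. By (4), it is within $4\eta$ of $\log k+\log(\tilde S+1/k)$. Apply (8) with $s=1/k$ and $\eta=\epsilon/7$. The proof of (8) does not use $S>0$.

For the lower bound, take $n=m$ and the $k=m^2$ topics $(i,v)$. Each topic is uniform on the strings whose $i$th coordinate is $v$. The smoothed PMI matrix is then $\log(1+A)$. Applying a softmax to an entrywise $\epsilon$-approximation of it gives $D_\infty\le2\epsilon\le\epsilon_0$ for the agreement source with $\lambda=1$. Theorem 3.2(a) at $\alpha=2$ completes the proof. ∎

**Proof of Corollary 5.2.** Let $m=2^\lambda\ge m_0$ and $n=\lambda m$, and write elements of $\mathbb Z_m^n$ in binary. A *block* is a string $(x,y,z)$, where $z$ is a fair bit chosen first and emitted last.

- If $z=0$, then $x$ and $y$ are independent and uniform.
- If $z=1$, the same holds with probability $1/(1+\lambda)$. Otherwise a uniform pair $(i,v)$ is chosen, $x_i=y_i=v$, and the other coordinates are independent and uniform.

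Thus $p(x,y,0)=\frac12m^{-2n}$ and $p(x,y,1)=\frac12m^{-2n}K(x,y)$. The log-odds of $z$ given $(x,y)$ is $\log K$.

The HMM emits $m^{20}$ independent blocks. Its hidden state records the position within the block and one of the $nm+2$ choices above. So $m\le k\le m^{O(1)}$, and the length is $k^{O(1)}$.

*(a)* By the chain rule, there are a block and a value of the preceding blocks for which the expected divergence at $z$ is at most $2^{-20\lambda}$. Fix them, and let $L(x,y)$ be the log-odds that $q$ assigns to $z=1$. For binary tokens this is twice a mean-centered logit, so $\operatorname{rank}L$ is at most the logit rank $d$ of $q$.

Put $u_z=\log\frac{p(z|x,y)}{q(z|x,y)}$. The expected divergence equals $\frac12\mathbb E[h(u_0)+Kh(u_1)]$, with $x,y$ uniform. Hence $\mathbb Eh(u_z)\le2(1+\lambda)2^{-20\lambda}$ for both values of $z$. Since $u_1-u_0=\log K-L$, Lemma D.1 gives
$$\mathbb E|L-\log K|\le4\sqrt{6(1+\lambda)}\,2^{-10\lambda}\le16^{-\lambda}/4.$$
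Lemma D.4, applied to $L+\log(1+\lambda)$, gives $d+1\ge m^{\lambda/4}=k^{\Omega(\log k)}$.

*(b)* Cut after the first $x$, take $y$ as the future, and predict $z$. The marginals of $x$ and $y$ are uniform. If the $\epsilon$-approximate logit rank is $d$, then doubling the columns for $z=1$ gives a matrix $L$ of rank at most $d$ with $\mathbb E|L-\log K|\le4\epsilon$. For $\epsilon\le k^{-20}\le2^{-20\lambda}$, Lemma D.4 again gives $d+1\ge m^{\lambda/4}$. ∎
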